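# A floor and a ceiling for the noise level in kernel-based policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a value function in a reproducing kernel Hilbert space from $n$ independent stationary transitions of a Markov reward process with effective horizon $H=(1-\gamma)^{-1}$. Duan, Wang and Wainwright showed that, for large $n$, the optimal error is determined by the kernel eigenvalues and the variance $\sigma^2$ of the Bellman residual. We ask for which values of $\sigma$ this description is correct. For Sobolev kernels on tori of dimension at least two, with eigenvalues $j^{-2\alpha}$, radius $R$ and uniform stationary distribution, we determine the minimax risk up to constants for every $\sigma\ge0$ and every $n\ge H$. It is given by their formula with $\sigma^2$ clipped to the interval $[\frac{R^2}{H}(H/n)^{2\alpha},\frac{R^2}{H}]$. Thus deterministic dynamics leave an error floor $R^2(H/n)^{2\alpha}$, while at high noise, knowledge of the stationary distribution saves up to a factor $H$ in the number of transitions. The floor is not a function of the spectrum. On the circle, with the same eigenvalues and the same eigenfunction bound, its horizon exponent is $\min\{2\alpha,\max\{3,\alpha+\frac12\}\}$, and for the Walsh kernel it is at most $3$.

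## 1 Introduction

Many reinforcement learning algorithms repeatedly estimate the value function of a fixed policy from observed transitions. When the state space is large, this requires function approximation. Reproducing kernel Hilbert spaces (RKHSs) are a convenient choice, since they are non-parametric and yet keep the linear structure on which temporal difference (TD) methods rely [3, 4].

Duan, Wang and Wainwright [1] gave a sharp analysis of the kernel least-squares temporal difference (LSTD) estimate. Suppose that the kernel has eigenvalues $j^{-2\alpha}$ and bounded eigenfunctions, that the value function lies within Hilbert distance $R$ of the reward, and that the Bellman residual has variance $\sigma^2$. They bound the squared $L^2$-error by a multiple of
$$
\varepsilon_n^2(\sigma):=R^2\Big(\frac{H^2\sigma^2}{R^2n}\Big)^{\frac{2\alpha}{2\alpha+1}},\tag{1}
$$
and they prove matching lower bounds for two families of instances.

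Two features of this theory prompt a question. First, the rate (1) vanishes with $\sigma$, but the sample size from which it is valid tends to infinity. It therefore says nothing about deterministic dynamics. Second, the hard family for large $\sigma/R$ (their Regime B) encodes the value function in a perturbation of the stationary distribution, so the difficulty might not lie in the transitions at all. The goal of this paper is to determine when $\sigma$ is the true noise level of the problem, and what replaces it otherwise.

### 1.1 Related work and our contributions

**Related work:** The closest work is [1], whose sampling model and parameter constraints we adopt. It was extended to trajectories and multi-step methods in [2]. Other non-parametric guarantees appear in [5, 6, 7]. In the linear case, bounds for TD methods contain an initialization term that survives when $\sigma=0$ [8, 9]. Li, Lan and Pananjady [10] proved an oracle lower bound of order $H\log(1/\epsilon)$ for a class of iterative methods. We are not aware of an earlier determination of the horizon dependence of the noiseless minimax risk, which involves all estimators.

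For regression, DeVore et al. [11] found minimax rates that are sharp at every noise level; see [12] for noiseless random designs. Known marginals are a classical source of efficiency in bivariate models [13]. The paper [14] studies the value of unlabeled states for next-state prediction in finite chains.

We use several existing ideas. Lemma 1 is the standard analysis of averaged TD [8, 15], and we restart it as in [16]. The identity (5) appears in [17, 18]. Our hard instances resemble the lifted chains of Diaconis, Holmes and Neal [19]. Lemma 4 combines Gordon's argument for averagers [20] with the classical observation that a polynomial is flat near its maximum [21].

**Our contributions:** Theorem 2 gives the minimax risk for Sobolev kernels in dimension at least two, without logarithmic factors, at all noise levels and all $n\ge H$. The rate (1) is correct in an explicit window of noise levels, and the order of the risk does not vary with $\sigma$ on either side of it.

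Below the window the risk is $R^2(H/n)^{2\alpha}$, even for invertible deterministic dynamics with a known smooth reward. Above the window the risk is smaller than (1). This follows from a guarantee for an adjoint form of TD (Theorem 1(b)), which holds for every bounded kernel and can use unlabeled states in place of the stationary distribution.

Theorem 3 shows that no theory based on eigenvalues and eigenfunction bounds can describe the low-noise regime. When $\alpha>5/2$, three standard kernels with identical spectra have three different horizon exponents. On the circle we find the exponent exactly, and it has transitions at $\alpha=3/2$ and $\alpha=5/2$.

### 1.2 Paper organization and notation

Section 2 describes the problem and the estimators. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open. Proofs of technical lemmas are in the appendix.

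**Notation:** We write $\|\cdot\|_\pi$ for the $L^2(\pi)$-norm and $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $m$.

## 2 Background and problem set-up

### 2.1 Problem formulation

Consider a Markov reward process with transition kernel $P$, known reward $r$ and discount $\gamma\in[\frac12,1)$. Let $\pi$ be a stationary distribution. As in [1], nothing else is assumed about $P$. We observe $n$ independent copies $(x_i,x_i')$ of a pair $(X,X')$ with $X\sim\pi$ and $X'\sim P(\cdot\mid X)$.

Let $\mathbb H$ be the RKHS of a kernel with pointwise expansion $\mathcal K(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y)$. Here the $\phi_j$ are orthonormal in $L^2(\pi)$, the $\mu_j$ are positive and non-increasing, and $\sup_x\mathcal K(x,x)\le b^2$. We write $\Phi_x=\mathcal K(\cdot,x)$ and $\Sigma=\mathbb E[\Phi_X\otimes\Phi_X]$, and define the effective dimension
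$$d(\delta):=\sum_j\min\{1,\mu_j/\delta^2\}.$$

We take $r\in\mathbb H$. The target is the projected fixed point $\theta^*\in\mathbb H$, characterized by
$$
\mathbb E[f(X)\,\nu]=0\quad\text{for all }f\in\mathbb H,\qquad \nu:=\theta^*(X)-r(X)-\gamma\theta^*(X').\tag{2}
$$
It equals the value function whenever the latter belongs to $\mathbb H$. We impose the constraints of [1], namely
$$
\|\theta^*-r\|_{\mathbb H}\le R,\qquad\|\theta^*\|_\infty\le bR/2,\qquad\mathbb E[\nu^2]\le\sigma^2.\tag{3}
$$
The minimax risk is
$$
\mathfrak R_n(\mathcal K;R,\sigma):=\sup_{r\in\mathbb H}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E\|\hat\theta-\theta^*\|_\pi^2,\tag{4}
$$
where $P$ ranges over the kernels that leave $\pi$ invariant and satisfy (3). The estimator may depend on $\pi$, $r$, $R$ and $\sigma$.

Stationarity gives
$$
\rho^2(f):=\mathbb E[f(X)^2-\gamma f(X)f(X')]=\frac{\|f\|_\pi^2}{H}+\frac\gamma2\,\mathbb E\big(f(X)-f(X')\big)^2,\tag{5}
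$$
and
$$
\|f\|_\pi^2\le H\rho^2(f),\qquad\mathbb E\big(f(X)-\gamma f(X')\big)^2\le2\rho^2(f).\tag{6}
$$

### 2.2 Kernels with a common spectrum

Fix $\alpha>1/2$. In the following examples $\pi$ is uniform, $\mu_j=j^{-2\alpha}$, $\|\phi_j\|_\infty\le\sqrt2$ and $b^2=2\sum_j\mu_j$.

- The *Sobolev kernel* $\mathcal K_m$ on $\mathbb T^m$ uses the real Fourier basis, ordered by the length of the frequency vector. Its norm satisfies $\|f\|_{\mathbb H}^2\asymp\sum_{k\in\mathbb Z^m}(1+|k|)^{2m\alpha}|\hat f(k)|^2$.
- The *Walsh kernel* $\mathcal K_W$ on $[0,1)$ uses the Walsh functions in Paley order, as in the experiments of [1]. Its first $2^k$ eigenfunctions are constant on dyadic intervals of length $2^{-k}$.

### 2.3 Two temporal difference recursions

The first recursion is TD in a geometry of our choice. Let $\|\cdot\|_*$ be an equivalent Hilbert norm on $\mathbb H$, with representers of evaluation $\Phi_x^*$. Let $\Pi_*$ be the projection, in this norm, onto a closed convex set $\mathbb G$. Set
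$$
\theta_t=\Pi_*\Big(\theta_{t-1}-\eta\big\{\theta_{t-1}(x_t)-r(x_t)-\gamma\theta_{t-1}(x_t')\big\}\Phi^*_{x_t}\Big).\tag{7}
$$

The second recursion uses stationarity to move the temporal difference onto the test function:
$$
\mathbb E\big[f(X)\{\theta(X)-r(X)-\gamma\theta(X')\}\big]=\langle f,(1-\gamma)\theta-r\rangle_\pi+\gamma\,\mathbb E\big[\{f(X')-f(X)\}\theta(X')\big].
$$
The first term on the right involves no transitions. This suggests the *adjoint recursion*, started at $\theta_0=r$:
$$
\theta_t=\theta_{t-1}-\eta\Big\{\Sigma_t\big((1-\gamma)\theta_{t-1}-r\big)+\gamma\,\theta_{t-1}(x_t')\,(\Phi_{x_t'}-\Phi_{x_t})\Big\}.\tag{8}
$$
Here $\Sigma_t$ is either $\Sigma$ itself, or the empirical covariance operator of $J\ge H$ fresh independent draws from $\pi$, whose successors are not needed.

For both recursions, a run of length $T$ outputs $\bar\theta=\frac1T\sum_{t=0}^{T-1}\theta_t$.

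## 3 Main results

### 3.1 Non-asymptotic upper bounds

Our first result applies to general kernels.

**Theorem 1 (Upper bounds).** *Suppose that (2) and (3) hold.*

*(a) Low noise: Suppose that $\sup_j\|\phi_j\|_\infty\le\kappa$, and let $\delta_k=2^{-k}\sqrt{\mu_1}$. If an integer $L\ge0$ satisfies*
$$
n\ge65\kappa^2\sum_{k=1}^Ld(\delta_k)\Big\{H+\frac{H^2\sigma^2}{R^2\delta_k^2}\Big\},\tag{9}
$$
*then $L$ successive runs of (7) produce an estimate with $\mathbb E\|\hat\theta-\theta^*\|_\pi^2\le R^2\delta_L^2$.*

*(b) High noise: If $\delta^2\ge2b^2H/n$, then the run of (8) with length $n$ and step size $\eta=H/(n\delta^2)$ satisfies*
$$
\mathbb E\|\bar\theta-\theta^*\|_\pi^2\le R^2\Big\{\delta^2+72\,b^2\,\frac{H\,d(\delta)}{n}\Big\}.\tag{10}
$$

The second term in (9) corresponds to the critical inequality of [1], and the first replaces their sample size condition. Under polynomial decay it requires $n\gtrsim H\,d(\delta)$, whereas the fast rate in [1, Theorem 1(b)] requires $n\gtrsim H^2d(\delta)^2$.

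Part (a) does not need exact knowledge of $\pi$. If $\frac12\le d\pi/d\pi_0\le2$ for a known $\pi_0$, the same proof works with the norm and eigenpairs of $\pi_0$, at the cost of constant factors.

Part (b) makes no assumption on $\sigma$ or on the eigenfunctions. It has the form of the slow rate in [1, Theorem 1(a)], with $H$ in place of $H^2$.

### 3.2 The minimax risk at every noise level

For $n\ge H$, define
$$
\sigma_-^2:=\frac{R^2}{H}\Big(\frac Hn\Big)^{2\alpha},\qquad\sigma_+^2:=\frac{R^2}{H},\qquad\bar\sigma:=\min\{\max\{\sigma,\sigma_-\},\sigma_+\}.
$$

**Theorem 2 (Floor and ceiling).** *Let $m\ge2$. For all $n\ge H$, $R>0$ and $\sigma\ge0$,*
$$
\mathfrak R_n(\mathcal K_m;R,\sigma)\asymp\varepsilon_n^2(\bar\sigma)=
\begin{cases}
R^2(H/n)^{2\alpha}&\text{if }\sigma\le\sigma_-,\\[2pt]
\varepsilon_n^2(\sigma)&\text{if }\sigma_-\le\sigma\le\sigma_+,\\[2pt]
R^2(H/n)^{\frac{2\alpha}{2\alpha+1}}&\text{if }\sigma\ge\sigma_+.
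\end{cases}\tag{11}
$$
*In the first case, the lower bound holds already for two invertible measure-preserving deterministic maps. For $m=1$, relation (11) holds whenever $\sigma\ge\sigma_-$.*

In all our hard instances, $\theta^*$ is the true value function and $\|r\|_{\mathbb H}\lesssim R/H$. In particular, the rewards are of constant order when $R\asymp H$.

Theorem 2 can be restated as a sample complexity. For $\epsilon\le cR$, the number of transitions needed to reach risk $\epsilon^2$ is of order
$$
\Big(\frac R\epsilon\Big)^{1/\alpha}\Big\{H+\frac{\min\{H^2\sigma^2,HR^2\}}{\epsilon^2}\Big\}.
$$
Even with deterministic dynamics, each effective dimension costs $H$ transitions. In a deterministic tabular problem, by contrast, one transition from each state suffices.

The ceiling locates the difficulty of Regime B in [1]. There $R\asymp\sigma\asymp1$ is allowed, $\pi$ is unknown, and for large $n$ every estimator incurs error of order $(H^2/n)^{2\alpha/(2\alpha+1)}$. By Theorem 1(b), adding $\lceil H\rceil$ unlabeled states per transition reduces this to $(H/n)^{2\alpha/(2\alpha+1)}$. Theorem 2 shows that, for Sobolev kernels, even exact knowledge of $\pi$ gives no further improvement.

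### 3.3 The floor is not determined by the spectrum

Define
$$
\beta(\alpha):=\begin{cases}2\alpha&\text{if }\frac12<\alpha\le\frac32,\\ 3&\text{if }\frac32\le\alpha\le\frac52,\\ \alpha+\frac12&\text{if }\alpha\ge\frac52.\end{cases}
$$

**Theorem 3 (Circle and Walsh kernels).** *Let $n\ge H$ and $0\le\sigma\le Rn^{-\alpha}$.*

*(a) On the circle,*
$$
\frac{R^2H^{\beta(\alpha)}}{n^{2\alpha}\log n}\ \lesssim\ \mathfrak R_n(\mathcal K_1;R,\sigma)\ \lesssim\ R^2H^{\beta(\alpha)}\Big(\frac{\log n}{n}\Big)^{2\alpha}.
$$
*The logarithm in the lower bound can be dropped unless $\alpha=3/2$.*

*(b) For the Walsh kernel, $\mathfrak R_n(\mathcal K_W;R,\sigma)\lesssim R^2H^{\min\{2\alpha,3\}}\big(\frac{\log n}{n}\big)^{2\alpha}$.*

For example, take $\alpha=4$ and let $n$ be polynomial in $H$. Up to logarithms, the noiseless risk is $R^2n^{-8}$ multiplied by $H^8$ on $\mathbb T^2$, by $H^{4.5}$ on the circle, and by at most $H^3$ for the Walsh kernel.

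To see why the geometry matters, let $f$ be the difference of two functions that both fit noiseless data. Then $f(x_i')=f(x_i)/\gamma$ for every $i$. In a stationary chain, $|f|$ cannot grow at every step, and only the steps at which this relation fails can distinguish the two functions. For a bump in dimension $m\ge2$, such steps may occupy just a fraction $1/H$ of the support. In dimension one, a smooth bump is within a factor $\gamma$ of its maximum on a fraction of order at least $H^{-1/2}$ of its support, and the relation must fail there. The transitions in $\beta$ reflect the cost of sharpening the top of the bump.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 The building blocks

We need one lemma for each recursion.

**Lemma 1.** *Suppose that $\theta^*\in\mathbb G$ and that $\|f\|_\infty\le B\|f\|_*$ for all $f\in\mathbb H$. If $\eta\le1/(4B^2)$, then a run of (7) of length $T$ satisfies*
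$$
\mathbb E\|\bar\theta-\theta^*\|_\pi^2\le H\Big\{\frac{\|\theta_0-\theta^*\|_*^2}{\eta T}+2\eta B^2\sigma^2\Big\}.
$$

**Lemma 2.** *In the setting of Theorem 1(b), we have $\|\mathbb E\bar\theta-\theta^*\|_\pi^2\le R^2\delta^2$, and for every $j$,*
$$
\operatorname{Var}\langle\phi_j,\bar\theta\rangle_\pi\le\frac{72\,b^2R^2H}{n}\cdot\frac{\mu_j}{\mu_j+\delta^2}.
$$

See Appendices A.1 and A.2 for the proofs.

#### 4.1.2 Putting together the pieces

Part (b) follows from Lemma 2 by summing over $j$.

For part (a), let $\mathbb G=\{\theta:\|\theta-r\|_{\mathbb H}\le R\}$ and $\theta^{(0)}=r$. The $k$-th run starts at $\theta^{(k-1)}$, uses fresh data, and outputs $\theta^{(k)}\in\mathbb G$. It uses the norm
$$\|f\|_*^2=\|f\|_\pi^2+\delta_k^2\|f\|_{\mathbb H}^2.$$
By the Cauchy–Schwarz inequality in the eigenbasis, Lemma 1 applies with $B_k^2=\kappa^2d(\delta_k)$. Choose
$$
\eta_k^{-1}=4B_k^2\Big(1+\frac{H\sigma^2}{R^2\delta_k^2}\Big),\qquad T_k=\lceil16H/\eta_k\rceil.
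$$
Since $\kappa\ge1$ and $d(\delta_k)\ge1$, condition (9) gives $\sum_kT_k\le n$.

We show by induction that $\mathbb E\|\theta^{(k)}-\theta^*\|_\pi^2\le R^2\delta_k^2$. The case $k=0$ follows from $\|f\|_\pi^2\le\mu_1\|f\|_{\mathbb H}^2$. If the claim holds for $k-1$, then
$$\mathbb E\|\theta^{(k-1)}-\theta^*\|_*^2\le R^2\delta_{k-1}^2+4R^2\delta_k^2=8R^2\delta_k^2.$$
Each of the two terms in Lemma 1 is then at most $R^2\delta_k^2/2$ in expectation. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 The upper bound

For $\mu_j=j^{-2\alpha}$ we have $d(\delta)\lesssim\delta^{-1/\alpha}$. Take the largest $L$ satisfying (9). Since (9) fails for $L+1$, summing geometric series gives
$$n\lesssim H\delta_L^{-1/\alpha}+H^2\sigma^2R^{-2}\delta_L^{-2-1/\alpha}.$$
Hence, for every kernel in Section 2.2,
$$
\mathfrak R_n(\mathcal K;R,\sigma)\lesssim R^2(H/n)^{2\alpha}+\varepsilon_n^2(\sigma).\tag{12}
$$
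This settles the case $\sigma\le\sigma_+$. For larger $\sigma$, apply (10) with $\delta^2=2b^2(H/n)^{2\alpha/(2\alpha+1)}$.

#### 4.2.2 Construction of two noiseless instances

Let $f\in\mathbb H$ be a non-zero, non-negative function on $\mathbb T^m$, and suppose that $S=\{f>0\}$ lies in the slab $\{|x_1|<1/6\}$. Let $p_f$ and $p_{\gamma f}$ be the images of $\pi|_S$ under $f$ and $\gamma f$. Define the *dilation defect*
$$\mathcal D(f):=\sup_E|p_f(E)-p_{\gamma f}(E)|.$$

**Lemma 3.** *Let $m\ge1$. If $n\mathcal D(f)\le1/8$, then $\mathfrak R_n(\mathcal K_m;R,0)\gtrsim R^2\|f\|_\pi^2/\|f\|_{\mathbb H}^2$.*

*Proof.* Take a maximal coupling of $p_f$ and $p_{\gamma f}$, and lift it using conditional distributions. This gives a measure $Q$ on $S\times S$, with both marginals equal to $\pi|_S$, such that
$$Q(G^c)=\mathcal D(f),\qquad G:=\{(u,v):f(u)=\gamma f(v)\}.$$
For $j\in\{0,1,2\}$, write $u_j=u+(j/3,0,\dots,0)$, and let $f_j$ be the translate with $f_j(u_j)=f(u)$. The three translates of $S$ are disjoint. Define
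$$
r=(\gamma^{-1}-\gamma)f_0,\qquad\theta_j=f_j+\gamma^{-1}f_0\quad(j=1,2),
$$
so that $\theta_j-r=f_j+\gamma f_0$.

For $j\in\{1,2\}$ and $i=3-j$, we build a law $\mathbb Q_j$ for $(X,X')$. States outside the three translates have their usual $\pi$-mass and stay fixed. Each pair $(u,v)$ contributes the following three transitions, each with mass $Q(du,dv)$:
$$
\begin{array}{llll}
(u,v)\in G:&u_j\to v_j,&u_i\to v_i,&v_0\to u_0;\\[2pt]
(u,v)\notin G:&u_j\to u_0,&u_i\to v_i,&v_0\to v_j.
\end{array}\tag{13}
$$
Thus the chain climbs copy $j$ of the bump, crosses to copy $0$, and collects its reward while descending that copy.

In both rows of (13), the sources are $u_1,u_2,v_0$ and the targets are $v_1,v_2,u_0$. Hence both marginals of $\mathbb Q_j$ equal $\pi$.

Every transition $x\to x'$ satisfies $(\theta_j-r)(x)=\gamma\theta_j(x')$:

- On $G$, for the first and third transitions, this is the equation $f(u)=\gamma f(v)$.
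- Off $G$, both sides equal $f(u)$ for the first transition and $\gamma f(v)$ for the third.
- In all other cases both sides vanish.

So $\theta_j$ is the value function under $\mathbb Q_j$, and $\nu=0$ almost surely.

Rescaling $f$ does not change $\mathcal D(f)$. We may therefore take $\|f\|_{\mathbb H}=cR$, with $c$ small enough that (3) holds. The first row of (13) is the same for $j=1$ and $j=2$, so the total variation distance between the laws of the two samples is at most $3n\mathcal D(f)\le3/8$. Le Cam's two-point bound [22, Chapter 2] gives risk at least $\frac18(1-\frac38)\|\theta_1-\theta_2\|_\pi^2$. Finally, $\|\theta_1-\theta_2\|_\pi^2=2\|f\|_\pi^2$. ∎

#### 4.2.3 The floor in dimension $m\ge2$

Fix an integer $q\ge m\alpha$, and set
$$s(x)=(1-|x|^2/w^2)_+,\qquad f=s^q,\qquad w^m=cH/n.$$
By scaling, $\|f\|_\pi^2\asymp w^m$ and $\|f\|_{\mathbb H}^2\lesssim w^{m-2m\alpha}$.

The image of $\pi|_S$ under $s$ has density $p(t)=\pi(S)\frac m2(1-t)^{m/2-1}$ on $(0,1)$. This density is non-increasing because $m\ge2$. Writing $\lambda=\gamma^{1/q}$, we get
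$$
\mathcal D(f)=\pi(S)-\int\min\{p(t),\lambda^{-1}p(t/\lambda)\}\,dt\le\pi(S)-\int p(t/\lambda)\,dt=(1-\lambda)\pi(S)\le\frac{\pi(S)}H.
$$
For small $c$, Lemma 3 applies and gives $\mathfrak R_n(\mathcal K_m;R,0)\gtrsim R^2(H/n)^{2\alpha}$. The risk is non-decreasing in $\sigma$, so this proves the first case of (11).

It remains to make the dynamics deterministic. Spheres are atomless when $m\ge2$. Hence, modulo null sets, $(S,\pi)$ is isomorphic to the planar region $\{(t,y):0<y<p(t)\}$ by a map that sends $s$ to $t$. The area-preserving map $(t,y)\mapsto(\lambda t,y/\lambda)$ sends a subset of measure $\pi(S)-\mathcal D(f)$ into the region. Extend it by any isomorphism between the two leftover sets. We obtain a measure-preserving bijection $v\mapsto u$ of $S$ whose graph carries a valid $Q$. With this $Q$, almost every state has exactly one successor and one predecessor in (13).

#### 4.2.4 The lower bound for $\sigma\ge\sigma_-$

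Here $m\ge1$ and $\bar\sigma\le\sigma$. Set
$$D^*=\Big(\frac{nR^2}{H^2\bar\sigma^2}\Big)^{\frac1{2\alpha+1}}.$$
The inequalities $\sigma_-\le\bar\sigma\le\sigma_+$ give $1\le D^*\le n/H$. Let $D=N^m$ be the largest $m$-th power not exceeding $D^*$, so that $D\asymp D^*$.

Fix a smooth non-zero function $\chi$ with mean zero, $\|\chi\|_\infty\le1$ and support in $(0,\frac12)^m$. Let $E=\{x:0\le x_1<\frac12\}$. Let $\chi_0$ be a translate of $\chi$ supported in $E^c$, and let $\chi_1,\dots,\chi_D$ be translates of $\chi(N\cdot)$ with disjoint supports in $E$. For small constants $c_1,c_2$ and $\omega\in\{\pm1\}^D$, put
$$
A=c_1\sqrt H\,\bar\sigma,\qquad a=c_2A\sqrt{HD/n},\qquad f_\omega=a\sum_{i=1}^D\omega_i\chi_i.
$$
Then $A\le c_1R$ and $a\le c_2A$. Interpolating between $L^2$ and a Sobolev norm of integer order gives $\|f_\omega\|_{\mathbb H}\lesssim aD^\alpha\le c_1c_2R$.

The chain stays fixed with probability $\gamma$ and otherwise jumps. From $E^c$ it jumps to a uniform point of $E$. From $x\in E$ it jumps to $y\in E^c$ with density
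$$
2\{1+\tau f_\omega(x)\chi_0(y)\},\qquad\tau:=\frac{1+\gamma}{2\gamma A\|\chi_0\|_\pi^2}.
$$
For small $c_2$ this density lies in $[1,3]$. Since $\chi_0$ and $f_\omega$ have mean zero, it integrates to one and $\pi$ is stationary.

Take the reward $r=(1-\gamma^2)A\chi_0$. Then $\theta_\omega=f_\omega+A\chi_0$ solves the Bellman equation. Indeed, $\gamma P\theta_\omega$ equals $\gamma^2f_\omega+(1-\gamma^2)f_\omega$ on $E$, and equals $\gamma^2A\chi_0$ on $E^c$. Moreover,
$$
\mathbb E[\nu^2]\le\mathbb E\big(\theta_\omega(X')-\theta_\omega(X)\big)^2\le4A^2/H=4c_1^2\bar\sigma^2.
$$
Thus (3) holds for small $c_1$.

If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$-divergence between their pair laws is at most $Ca^2/(HA^2D)=Cc_2^2/n$. For small $c_2$, the Kullback–Leibler divergence between the sample laws is therefore at most $1$. Assouad's lemma [22, Theorem 2.12] shows that any estimator of $\omega$ has worst-case expected Hamming error at least $cD$. Since the $\chi_i$ are orthogonal with $\|\chi_i\|_\pi^2\asymp1/D$, the risk is at least of order
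$$a^2\asymp H^2\bar\sigma^2D/n\asymp\varepsilon_n^2(\bar\sigma).\qquad∎$$

### 4.3 Proof of Theorem 3

#### 4.3.1 The upper bounds

Since $\sigma\le Rn^{-\alpha}\le\sigma_-$, the bounds with exponent $2\alpha$ follow from (12). For the others, we use half of the data to build a norm in which point evaluation is small. We then run TD in that norm on the other half.

Let $n_1=\lceil n/2\rceil$, and let $h$ be the largest gap between the points $x_1,\dots,x_{n_1}$ on the circle. Define
$$
\|f\|_*^2:=h^{2\alpha-1}\|f\|_{\mathbb H}^2+\sum_{i\le n_1}\big(f(x_i)-\gamma f(x_i')\big)^2.
$$

**Lemma 4.** *For any positions of the points $x_i$ and $x_i'$, we have $\|f\|_\infty\le B\|f\|_*$ for all $f\in\mathbb H$, where*
$$B^2=CH^{2+(\alpha-5/2)_+}\log(2H)\ \text{ for }\mathcal K_1,\qquad B^2=CH^2\ \text{ for }\mathcal K_W.$$

See Appendix A.3 for the proof. Let $\theta_0$ minimize
$$
\mathcal L(\theta)=h^{2\alpha-1}\|\theta-r\|_{\mathbb H}^2+\sum_{i\le n_1}\big(\theta(x_i)-r(x_i)-\gamma\theta(x_i')\big)^2.
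$$
The quadratic part of $\mathcal L$ is $\|\cdot\|_*^2$, so
$$\|\theta_0-\theta^*\|_*^2=\mathcal L(\theta^*)-\mathcal L(\theta_0)\le\mathcal L(\theta^*).$$
Since $\mathbb P(h>t)\le n_1(1-t)^{n_1-1}$, it follows that
$$\mathbb E\|\theta_0-\theta^*\|_*^2\lesssim R^2\Big(\frac{\log n}n\Big)^{2\alpha-1}+n\sigma^2.$$

Run (7) from $\theta_0$ on the remaining data, with $\mathbb G=\mathbb H$ and $\eta=1/(4B^2)$. Applying Lemma 1 conditionally on the first half gives
$$
\mathbb E\|\bar\theta-\theta^*\|_\pi^2\lesssim HB^2\Big\{\frac{R^2(\log n)^{2\alpha-1}}{n^{2\alpha}}+\sigma^2\Big\}.
$$
The values of $B$ in Lemma 4, together with $\log(2H)\lesssim\log n$, yield both upper bounds.

#### 4.3.2 The lower bound

We apply Lemma 3 to a wide tent with a narrow peak on top.

**Lemma 5.** *Let $h>0$ satisfy $Hh\le1/72$, and let $\ell\in[h,\sqrt H\,h]$. There is a function $f\ge0$ on $\mathbb T$, supported in $(-\frac16,\frac16)$, such that $\mathcal D(f)\lesssim h$ and*
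$$
\frac{\|f\|_\pi^2}{\|f\|_{\mathbb H}^2}\gtrsim h^{2\alpha}\min\big\{H^{2\alpha},\,H^3(\ell/h)^{2\alpha-5}\big\}.
$$
*When $\alpha=3/2$, the right-hand side is to be divided by $\log(2H)$.*

See Appendix A.4 for the proof. Take $h=c/n$, with $c$ small enough that Lemmas 3 and 5 apply. Choose $\ell=h$ if $\alpha\le5/2$, and $\ell=\sqrt H\,h$ otherwise. The minimum then equals $H^{\beta(\alpha)}$. ∎

## 5 Discussion

For Sobolev kernels in dimension at least two and a given uniform stationary distribution, the Bellman residual variance governs the minimax risk exactly when $\sigma_-\lesssim\sigma\lesssim\sigma_+$. At higher noise, the excess variance can be removed using the stationary distribution. At lower noise, the obstacle is the rarity of informative transitions. This depends on the level sets of functions in the RKHS, which the spectrum does not record.

Several cases remain open. For the Walsh kernel we have only an upper bound on the exponent. On the circle with $\alpha>3/2$, we have not determined the risk for $Rn^{-\alpha}<\sigma<\sigma_-$. Our hard instances on the circle have $\sigma=0$ but may use randomized transitions, so the risk over deterministic maps there could be smaller. Finally, the estimator in Theorem 1(a) uses $R$ and $\sigma$, and we do not know whether kernel LSTD itself attains any of the floors.

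## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 1

Let $\Delta_t=\theta_t-\theta^*$. The temporal difference in (7) equals $\Delta_{t-1}(x_t)-\gamma\Delta_{t-1}(x_t')+\nu_t$, and $\|\Phi_x^*\|_*\le B$. The projection does not increase the distance to $\theta^*$. By (2) and (6), conditionally on the past,
$$
\begin{aligned}
\mathbb E\|\Delta_t\|_*^2&\le\|\Delta_{t-1}\|_*^2-2\eta\rho^2(\Delta_{t-1})+\eta^2B^2\{4\rho^2(\Delta_{t-1})+2\sigma^2\}\\
&\le\|\Delta_{t-1}\|_*^2-\frac\eta H\|\Delta_{t-1}\|_\pi^2+2\eta^2B^2\sigma^2.
\end{aligned}
$$
Sum over $t\le T$ and use the convexity of $\|\cdot\|_\pi^2$. ∎

### A.2 Proof of Lemma 2

Norms and inner products without subscripts are those of $\mathbb H$. Note that $\eta\le1/(2b^2)$. Write (8) as $\theta_t=\theta_{t-1}-\eta(A_t\theta_{t-1}-\Sigma_tr)$, where
$$A_tf=(1-\gamma)\Sigma_tf+\gamma f(x_t')(\Phi_{x_t'}-\Phi_{x_t}).$$
By stationarity, $\Gamma:=\mathbb EA_t$ satisfies $\Gamma f=\mathbb E[\{f(X)-\gamma f(X')\}\Phi_X]$. Hence $\langle f,\Gamma f\rangle=\rho^2(f)$, and $\Gamma\theta^*=\Sigma r$ by (2).

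**The bias.** By (6), $\|\Gamma f\|^2\le2b^2\rho^2(f)$, and so
$$\|(I-\eta\Gamma)f\|^2\le\|f\|^2-\eta\rho^2(f).$$
The means $g_t=\mathbb E\theta_t$ satisfy $g_t-\theta^*=(I-\eta\Gamma)^t(r-\theta^*)$. Therefore $\|g_t-\theta^*\|\le R$ and $\eta\sum_{t<n}\rho^2(g_t-\theta^*)\le R^2$. It follows that
$$\|\mathbb E\bar\theta-\theta^*\|_\pi^2\le\frac{HR^2}{\eta n}=R^2\delta^2.$$
By (3), we also have $\|g_t\|_\infty\le\frac32bR$ for all $t$, including $g_0=r$.

**The noise.** The fluctuation $e_t=\theta_t-g_t$ obeys
$$e_t=(I-\eta A_t)e_{t-1}-\eta\zeta_t,\qquad e_0=0,$$
where $\zeta_t$ is the centered version of $A_tg_{t-1}-\Sigma_tr$. It depends only on the data of round $t$. The unlabeled states are independent of the transition, and $1/J\le1/H$. Hence, for fixed $w\in\mathbb H$, identity (5) gives
$$
\mathbb E\langle w,\zeta_t\rangle^2\le\frac{9b^2R^2}{J}\|w\|_\pi^2+\frac94\gamma^2b^2R^2\,\mathbb E\big(w(X')-w(X)\big)^2\le9b^2R^2\rho^2(w).\tag{14}
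$$
When $\Sigma_t=\Sigma$, the first term is absent.

**A backward recursion.** The adjoint of $A_t$ is
$$A_t^*w=(1-\gamma)\Sigma_tw+\gamma\{w(x_t')-w(x_t)\}\Phi_{x_t'}.$$
We have $\mathbb E\|\Sigma_tw\|^2\le b^2\|w\|_\pi^2$. Convexity and (5) then give $\mathbb E\|A_t^*w\|^2\le2b^2\rho^2(w)$, so
$$
\mathbb E\|(I-\eta A_t^*)w\|^2\le\|w\|^2-\eta\rho^2(w).\tag{15}
$$

Let $z=\mu_j\phi_j$, so that $\langle z,f\rangle=\langle\phi_j,f\rangle_\pi$. Define $w_n=0$ and
$$w_t=(I-\eta A_{t+1}^*)w_{t+1}+z\qquad(0\le t<n).$$
Then $\langle z,e_t\rangle=\langle w_t,e_t\rangle-\langle w_{t+1},e_{t+1}\rangle-\eta\langle w_{t+1},\zeta_{t+1}\rangle$. Telescoping yields
$$\sum_{t<n}\langle z,e_t\rangle=-\eta\sum_{t=1}^{n-1}\langle w_t,\zeta_t\rangle.$$
Since $w_t$ depends only on the rounds after $t$, the summands on the right are uncorrelated. By (14),
$$
\operatorname{Var}\langle\phi_j,\bar\theta\rangle_\pi\le\frac{9b^2R^2\eta^2}{n^2}\sum_{t=0}^{n-1}\mathbb E\rho^2(w_t).\tag{16}
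$$

**An energy bound.** Let $U=\sum_{t=0}^{n-1}\mathbb E|\langle z,w_t\rangle|$, which is finite. From (15) and $\|w_t-z\|^2\ge\|w_t\|^2-2\langle z,w_t\rangle$, we get
$$\mathbb E\|w_t\|^2+\eta\,\mathbb E\rho^2(w_{t+1})\le\mathbb E\|w_{t+1}\|^2+2\,\mathbb E\langle z,w_t\rangle.$$
Summing from $s$ to $n-1$ gives $\mathbb E\|w_s\|^2+\eta\sum_{t>s}\mathbb E\rho^2(w_t)\le2U$. Since $\eta\rho^2(w_0)\le\|w_0\|^2$, we conclude that
$$
\eta\sum_{t=0}^{n-1}\mathbb E\rho^2(w_t)\le2U,\qquad\sum_{t=0}^{n-1}\mathbb E\|w_t\|^2\le2nU.\tag{17}
$$

Put $\xi_j=\mu_j/(\mu_j+\delta^2)$. Every $w\in\mathbb H$ satisfies $\langle z,w\rangle^2\le\xi_j(\|w\|_\pi^2+\delta^2\|w\|^2)$. By Cauchy–Schwarz, (6) and (17),
$$U^2\le n\xi_j\Big(\frac{2HU}{\eta}+2n\delta^2U\Big)=\frac{4nH\xi_j}{\eta}\,U.$$
Thus $U\le4nH\xi_j/\eta$. Substituting this into (17) and then (16) proves the lemma. ∎

### A.3 Proof of Lemma 4

By the definition of $\|\cdot\|_*$,
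$$
\max_{i\le n_1}|f(x_i)|\le\gamma\|f\|_\infty+\|f\|_*.\tag{18}
$$

**The Walsh kernel.** Choose $k\ge0$ with $h<2^{-k}\le2h$, or $k=0$ if $h=1$. Every dyadic interval of length $2^{-k}$ contains some $x_i$. The sum of the first $2^k$ terms in the expansion of $f$ is constant on these intervals. By Cauchy–Schwarz, the remainder is uniformly at most $Ch^{\alpha-1/2}\|f\|_{\mathbb H}\le C\|f\|_*$. Together with (18), this gives $(1-\gamma)\|f\|_\infty\lesssim\|f\|_*$.

**The circle.** Let $\mathcal I$ denote periodic piecewise linear interpolation at $x_1,\dots,x_{n_1}$. Since $\|\mathcal If\|_\infty=\max_i|f(x_i)|$, inequality (18) gives
$$
\|f\|_\infty/H\le\|f\|_*+\|f-\mathcal If\|_\infty.\tag{19}
$$
For $g\in C^2$, we have $\|g-\mathcal Ig\|_\infty\le\min\{2\|g\|_\infty,\,h^2\|g''\|_\infty/8\}$.

Let $N=\lfloor1/(11h\sqrt H)\rfloor$, and let $V$ be the de la Vallée Poussin operator [23]. Its Fourier multiplier lies in $[0,1]$, equals $1$ for $|k|\le N$, and vanishes for $|k|>2N$. It satisfies $\|Vf\|_\infty\le3\|f\|_\infty$. For $N=0$, take $Vf$ to be the mean of $f$.

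Bernstein's inequality gives $\|(Vf)''\|_\infty\le3(4\pi N)^2\|f\|_\infty$. Consequently,
$$
\|Vf-\mathcal IVf\|_\infty\le60N^2h^2\|f\|_\infty\le\frac{\|f\|_\infty}{2H}.
$$
This term can be absorbed into the left-hand side of (19).

For $g=f-Vf$, apply the interpolation bound to each Fourier mode and use Cauchy–Schwarz:
$$
\|g-\mathcal Ig\|_\infty^2\lesssim\|f\|_{\mathbb H}^2\Big\{h^4\sum_{N<k\le1/h}k^{4-2\alpha}+\sum_{k>1/h}k^{-2\alpha}\Big\}.
$$
Since $N+1\ge1/(11h\sqrt H)$, the expression in braces is at most $Ch^{2\alpha-1}$ times $1$, $\log(2H)$ or $H^{\alpha-5/2}$, according as $\alpha$ is below, equal to or above $5/2$. Substituting into (19) proves the claim. ∎

### A.4 Proof of Lemma 5

Let $W=9Hh$, so that $\ell\le W/9$ and $W\le1/8$. Fix an integer $q\ge\alpha$. Let $\psi(x)=(1-x^2)_+^q$, and let $\psi_\ell$ be the probability density proportional to $\psi(x/\ell)$. With the tent $\Lambda(x)=(1-|x|/W)_+$, define
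$$
f(x)=(\Lambda*\psi_\ell)(x)+a\,\psi\Big(\frac x{2\ell}\Big),\qquad a:=\frac{\ell^2}{hW}\le1.
$$
Both summands are even and non-increasing on $[0,\infty)$. We have $0\le f\le2$ and $\|f\|_\pi^2\gtrsim W$. The function $f$ vanishes for $|x|\ge W+\ell$, and $W+\ell<1/6$.

**The dilation defect.** We claim that $f/|f'|\lesssim W$ on $[h,W+\ell)$. There are three ranges:

- On $[h,\ell]$, the slope of the second summand has magnitude at least $cah/\ell^2=c/W$.
- On $[\ell,W-\ell]$, the first summand has slope $-1/W$.
- On $[W-\ell,W+\ell)$, the function $f$ is convex and vanishes at the right endpoint, so $f\le2\ell|f'|$.

The function $f$ is piecewise polynomial, with degree and number of pieces bounded in terms of $q$. Hence $(h,W+\ell)$ splits into boundedly many intervals on which $f/|f'|$ is monotone.

On each such interval, the image of Lebesgue measure under $\log f$ has density $f/|f'|$, evaluated at the preimage. This density is monotone on its support and bounded by $CW$, so its variation on $\mathbb R$ is at most $2CW$. Replacing $f$ by $\gamma f$ translates it by $\log(1/\gamma)\le2/H$, which changes it by at most $4CW/H$ in $L^1$. Negative $x$ are handled by symmetry, and $[-h,h]$ contributes at most $2h$. Thus
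$$\mathcal D(f)\lesssim h+W/H\lesssim h.$$

**The norm.** Since $\psi^{(q)}$ has bounded variation,
$$|\hat f(k)|\lesssim\big\{W(1+W|k|)^{-2}+a\ell\big\}(1+\ell|k|)^{-q-1}.$$
Split the sum $\sum_k(1+|k|)^{2\alpha}|\hat f(k)|^2$ at $|k|=1/W$ and $|k|=1/\ell$. This gives
$$
\|f\|_{\mathbb H}^2\lesssim W^{1-2\alpha}+W^{-2}\ell^{3-2\alpha}+a^2\ell^{1-2\alpha},
$$
with an additional factor $\log(W/\ell)\lesssim\log(2H)$ when $\alpha=3/2$. The last term equals $(\ell/h)^2W^{-2}\ell^{3-2\alpha}$, so it dominates the middle one. Therefore, up to the same logarithm,
$$
\frac{\|f\|_\pi^2}{\|f\|_{\mathbb H}^2}\gtrsim\min\{W^{2\alpha},\,W^3h^2\ell^{2\alpha-5}\}.
$$
Substituting $W=9Hh$ completes the proof. ∎
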